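# One Duration or Two: The Equilibrium Gap of Distributed Demand Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The offline demand shaping algorithm of Zhou and Chen schedules $N$ deferrable applications (DAs) over $T$ timeslots. It converges to an equilibrium whose sum of squared loads is known to exceed the optimum by $O(N)$. In this paper, we show that the worst-case excess depends sharply on whether the DAs share one duration. If they all last $\ell$ timeslots, it is $\Theta(\min\{N\ell,T^3\})$, with constants independent of $\ell$. For any two distinct durations, it keeps growing linearly in $N$ until it is exponential in $T$. The same happens when interruptible DAs, whose own equilibria are optimal, are mixed with DAs of a single duration $\ell\ge2$. For every mix, the excess has an upper bound that is exponential in $T$ and independent of $N$. We further show that no initialization chosen without knowledge of the base traffic avoids an exponential loss.

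**Index Terms.** Demand shaping, deferrable applications, equilibrium, optimality gap, distributed algorithm.

## I. Introduction

Wireless capacity is provisioned for the peak, so a provider gains from moving delay-tolerant traffic to quiet hours. Some of this traffic, such as a backup, can be interrupted and sent at any rate. Other traffic, such as a video call, needs a fixed rate for a fixed duration. Zhou and Chen [1] call these *continuous* and *discrete* DAs. Their distributed offline demand shaping (Off-DS) algorithm schedules both kinds together.

Off-DS may stop short of the optimum, because a discrete DA ignores an imbalance smaller than its own traffic. The guarantee in [1] adds up one loss for each discrete DA. It does not depend on whether the durations agree, and it charges nothing for continuous DAs.

In this paper, we ask whether *mixing* different kinds of DAs makes the equilibria worse. We measure the excess $\Delta$ of the sum of squared loads over its relaxed optimum, with discrete rates scaled to be at most 1. Table I gives the answer.

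**TABLE I. Worst-case equilibrium gap; $\ell$ is the longest duration.**

| DAs allowed | Gap $\Delta$ | Source |
|---|---|---|
| Continuous only | $0$ | [1] |
| Any mix | $\le 2N\ell$ | [1] |
| One duration | $\Theta(\min\{N\ell,T^3\})$ | Theorems 1, 2 |
| Any mix | $\le \ell^2T^34^{T-2}$ | Theorem 3 |
| Two durations, or continuous and one duration $\ell\ge2$ | $\Omega(\min\{N\ell,\ell^22^{T/\ell}\})$ | Theorem 4 |

Specifically, with one duration the losses of different DAs largely overlap, and their total is at most $16T^3$. With two durations, an ignored imbalance can be copied and added to its copy, so that it doubles every $2\ell$ timeslots. The resulting equilibria can resist even a joint move by exponentially many DAs.

We then ask whether the algorithm actually ends at such equilibria. We exhibit DAs of durations 1 and 3 such that, for every initial schedule, some base traffic makes the expected final gap exponential in $T$ (Theorem 5).

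Section II discusses earlier work, and Section III sets up the model. Sections IV and V treat one duration and mixed durations. Section VI studies arbitrary initial schedules. Section VII evaluates the bounds on examples, and Section VIII concludes.

## II. Related Work and Issues

The randomized update in Off-DS comes from Gan, Topcu and Low [2], [3]. They identify its fixed points with the Nash equilibria of a congestion game and prove suboptimality $O(1/N)$ after normalization. This corresponds to $\Delta=O(N)$, as in [1]. General results on large congestion games [4], [5] give square-root rates in the weight of a player. For the distance between average loads, a square-root rate again corresponds to $\Delta=O(N)$. Bonnans *et al.* [6] bound the relaxation gap by $O(1/N^2)$ in fixed dimension, but that bound concerns the best discrete schedule, and their algorithm is guaranteed $O(1/N)$. We obtain the order $1/N^2$ for every equilibrium, and determine when its coefficient is polynomial in $T$.

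For duration 1 and equal rates, equilibria are locally optimal semi-matchings or load balancings [7]–[9]. Staircase examples and level-set arguments are familiar there, and we claim no novelty for $\ell=1$. Harks [10] proves proximity bounds for polymatroid congestion games that are polynomial in the numbers of resources and players. The profiles of a longer DA do not in general form a polymatroid base set.

A contrast between one and two job lengths is also known for the complexity of deadline scheduling [11], [12]. Those results do not concern the quality of equilibria.

We borrow three standard techniques. Theorem 3 uses the subdeterminant argument from proximity theory in integer programming [13], [14]. Theorem 5 uses Le Cam's two-point method [16] and the usual Frank–Wolfe recursion [17].

All our lower bounds are worst-case statements with specially chosen base traffic. They do not contradict the good performance in the simulations of [1].

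## III. System Model and Problem Formulation

### A. Deferrable Applications

There are $T\ge2$ consecutive timeslots, numbered $1,\dots,T$ unless stated otherwise. There is a base traffic profile $b\ge0$, and there are $N\ge2$ DAs. Write $e_t$ for the unit vector of timeslot $t$, $\|\cdot\|$ for the Euclidean norm, and $x(I)=\sum_{t\in I}x(t)$. Let
$$f^l_a=e_a+\dots+e_{a+l-1}.$$

- A *continuous* DA chooses any profile $p_n$ with $\underline p_n\le p_n\le\overline p_n$ and prescribed total traffic. We say that it has duration 1.
- A *discrete* DA has a rate $r_n\in(0,1]$, a duration $l_n$, and an interval $W_n$ of allowed integer starts. It chooses $p_n\in\mathcal F_n=\{r_nf^{l_n}_a:a\in W_n\}$.

The aggregate traffic is $D=b+\sum_np_n$, and the average traffic is $d=D/N$. The optimal demand shaping (ODS) problem minimizes the time variance $V(d)$. Total traffic is fixed, so this amounts to minimizing $\|D\|^2$. The relaxed problem R-ODS replaces each $\mathcal F_n$ by its convex hull. Let $p^*$ solve R-ODS, with aggregate $D^*$ and average $d^*$.

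### B. The Off-DS Algorithm

In each iteration all DAs update simultaneously. A continuous DA projects $p_n-d$ onto its feasible set. A discrete DA finds the minimizer $y_n$ of
$$\phi_n(y)=2\langle D-p_n,y\rangle+(N-1)\|y\|^2,\qquad y\in\operatorname{conv}(\mathcal F_n)-p_n. \tag{1}$$
It then independently draws a profile from $\mathcal F_n$ with mean $p_n+y_n$. This distribution is unique, as its profiles are linearly independent. Completing the square in (1) gives Algorithm 1 of [1].

An *equilibrium* is a schedule that the update leaves unchanged with probability one. By the first-order conditions, this holds exactly when both of the following do:

- each continuous DA minimizes $\langle D,\cdot\rangle$ over its feasible set;
- each discrete DA, with current start $a$, satisfies
$$\langle D,f^{l_n}_a-f^{l_n}_c\rangle\le r_n\min\{l_n,|a-c|\},\qquad c\in W_n. \tag{2}$$

### C. Problem Formulation

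Define the gap
$$\Delta(p)=\|D\|^2-\|D^*\|^2=TN^2\big(V(d)-V(d^*)\big).$$
Let $\Delta_{\rm ODS}(p)\le\Delta(p)$ be the corresponding gap to the optimum of ODS itself. We prove upper bounds for $\Delta$ and lower bounds for $\Delta_{\rm ODS}$, so every result applies to both.

Theorem 4 of [1] states that at an equilibrium
$$\Delta\le2\sum_{n\text{ discrete}}\|p_n\|^2\le2N\ell, \tag{3}$$
where $\ell$ is the longest duration. We seek the largest equilibrium gap for a given set of allowed durations.

### D. Stable Moves

A *move* $(l;a\to c)$ shifts a block of duration $l$ from start $a$ to start $c$. Its *vector* is $f^l_a-f^l_c$, and we allow $a=c$. Given $\psi\in\mathbb R^T$, call $\langle\psi,f^l_a\rangle$ the *price* of start $a$. The move is *stable for $\psi$* if
$$\langle\psi,f^l_a-f^l_{c'}\rangle\le\min\{l,|a-c'|\}$$
for every $c'$ between $a$ and $c$, inclusive.

The first lemma below underlies our upper bounds, and the second turns stable moves into bad equilibria.

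**Lemma 1.** At an equilibrium, $z=D-D^*$ is a nonnegative combination of

- vectors of moves that are stable for $D$ and have the duration of some discrete DA, and
- if continuous DAs are present, vectors $e_s-e_t$ with $D(s)\le D(t)$.

Moreover, if $\langle D,z\rangle\le\kappa\|z\|_1$ with $\kappa\ge0$, then $\|z\|^2\le\Delta\le\kappa^2T$.

*Proof.* For a discrete DA, $p_n-p_n^*$ is a nonnegative combination of the vectors $f^{l_n}_a-f^{l_n}_c$ with $c\in W_n$. These moves are stable by (2), since $r_n\le1$ and $W_n$ is an interval.

For a continuous DA, $p_n-p_n^*$ has zero sum. It is therefore a nonnegative combination of vectors $e_s-e_t$ with $p_n(s)>p_n^*(s)$ and $p_n(t)<p_n^*(t)$. The DA can shift some traffic from $s$ to $t$, so $D(s)\le D(t)$.

Finally,
$$\Delta=2\langle D,z\rangle-\|z\|^2\le2\kappa\sqrt T\|z\|-\|z\|^2\le\kappa^2T,$$
and $\Delta=\|z\|^2+2\langle D^*,z\rangle\ge\|z\|^2$ by optimality of $D^*$. ∎

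**Lemma 2.** Suppose that $z\ne0$ is the sum of the vectors of $K$ moves stable for $\psi$, and that $\gamma:=\langle\psi,z\rangle\ge\|z\|^2$. For every $N\ge K$ there is an instance with $N$ unit-rate DAs, using only the durations of these moves, that has an equilibrium with
$$\Delta_{\rm ODS}\ge M\gamma,\qquad M=\Big\lfloor\min\Big\{\frac NK,\frac{\gamma}{\|z\|^2}\Big\}\Big\rfloor .$$
In particular, this gap is at least $\gamma$ and at least $\frac12\min\{N\gamma/K,\ \gamma^2/\|z\|^2\}$.

If $a$ minimizes $\psi$ between $a$ and $c$, the move $(1;a\to c)$ may be realized by continuous DAs instead.

*Proof.* For each move $(l;a\to c)$, create $M$ DAs of duration $l$. Allow them the starts between $a$ and $c$, and place them at $a$. Add DAs with a single allowed start until there are $N$. Set $b=C\mathbf 1+\psi-\sum_np_n$, with $C$ large enough that $b\ge0$.

Then $D=C\mathbf 1+\psi$, so (2) holds. Executing all the moves lowers $\|D\|^2$ by $2M\gamma-M^2\|z\|^2\ge M\gamma$.

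For the last statement, use a continuous DA with total traffic 1, rate bounds $[0,1]$ between $a$ and $c$, rate zero elsewhere, and current profile $e_a$. ∎

## IV. Equilibria with One Duration

In this section all DAs have duration $\ell$, and we write $f_a=f_a^\ell$. Their rates and windows may differ.

### A. Upper Bound

Let $A=T-\ell+1$ be the number of starts, and fix prices $\pi_1,\dots,\pi_A$. A *component at level $\theta$* is a maximal interval $I=[s,t]$ of starts on which $\pi>\theta$. Call it *leaky* if there are $a\in I$ and $c\in\{s-1,t+1\}\cap[1,A]$ with
$$\pi_a-\pi_c\le\min\{\ell,|a-c|\}. \tag{4}$$
By maximality, $\pi_c\le\theta<\pi_a$. The next lemma shows that the endpoints of leaky components cannot concentrate in one residue class modulo $\ell$.

**Lemma 3.** Fix a residue $\rho$ modulo $\ell$. Let $\nu(\theta)$ count the leaky components at level $\theta$ whose left endpoint is congruent to $\rho$. Then $\int\nu(\theta)\,d\theta\le4T$. The same holds for right endpoints.

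*Proof.* For each start $s_0\equiv\rho$, form the block $B=[s_0,\min\{s_0+\ell-1,A\}]$. There are at most $\lceil A/\ell\rceil\le T/\ell$ blocks.

For each counted component $I=[s,t]$, fix a pair $(a,c)$ as in (4). If $c=s-1$, assign $I$ to the block beginning at $s$. Otherwise assign it to the block containing $a$. In both cases $I$ contains the first point $s_0$ of its block, so a block receives at most one component per level. We bound the measure of the levels at which $B$ receives one.

*Case 1: $c=s-1$.* Then $\pi_{s_0-1}\le\theta<\pi_{s_0-1}+\ell$. These levels have measure at most $\ell$.

*Case 2: $c=t+1\notin B$.* Then $B\subseteq I$, so
$$\min_B\pi>\theta\ge\pi_c\ge\pi_a-\ell\ge\min_B\pi-\ell .$$
These levels have measure at most $\ell$.

*Case 3: $c=t+1\in B$.* Let $\mu(u)=\min_{s_0\le v\le u}\pi_v$, which is nonincreasing on $B$. Then $\mu(c)=\pi_c\le\theta<\mu(a)$, and (4) gives
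$$\mu(a)-\mu(c)\le c-a. \tag{5}$$
Consider the integer intervals $[a,c-1]$ for all pairs $a<c$ in $B$ that satisfy (5). A minimal subfamily with the same union covers each integer at most twice, so it has $\sum(c-a)\le2\ell$. Since
$$[\mu(c),\mu(a))=\bigcup_{a\le u<c}[\mu(u+1),\mu(u)),$$
the intervals $[\mu(c),\mu(a))$ of this subfamily cover all levels in Case 3. By (5), their measure is at most $2\ell$.

Each block thus contributes at most $4\ell$, for a total of $4T$. Reversing time gives the statement for right endpoints. ∎

**Theorem 1.** If all DAs have the same duration, every equilibrium satisfies
$$\|D-D^*\|^2\le\Delta\le16T^3 .$$

*Proof.* Suppose first that all DAs are discrete. Put $\pi_a=\langle D,f_a\rangle$ and $z=D-D^*$. By Lemma 1, $z=\sum_ax(a)f_a$, where $x\in\mathbb R^A$ is a nonnegative combination of vectors $e_a-e_c$ for stable moves $a\to c$. As $x$ has zero sum,
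$$\langle D,z\rangle=\langle\pi,x\rangle=\int\sum_{I\text{ component at level }\theta}x(I)\,d\theta. \tag{6}$$
If $x(I)>0$, some stable move leaves $I$. The first start outside $I$ along that move satisfies (4). Hence only leaky components contribute positively to (6).

Let $w_j=\sum_{a\le j}x(a)$, which vanishes for $j\le0$ and for $j\ge A$. Then $z(t)=w_t-w_{t-\ell}$. With congruences modulo $\ell$, it follows that
$$w_j=\sum_{t\le j,\ t\equiv j}z(t)=-\sum_{t>j,\ t\equiv j}z(t).$$
Thus $|w_j|\le Z_\rho/2$ for $j\equiv\rho$, where $Z_\rho=\sum_{t\equiv\rho}|z(t)|$. Since $x([s,t])\le|w_t|+|w_{s-1}|$, applying Lemma 3 to both endpoints gives
$$\langle D,z\rangle\le\sum_\rho8T\cdot\frac{Z_\rho}2=4T\|z\|_1 .$$
The claim follows from Lemma 1.

If continuous DAs are present, then $\ell=1$. Now $z$ is a nonnegative combination of vectors $e_s-e_t$ with $D(s)-D(t)\le1$. So $z(\{D>\theta\})$ can be positive only for $\theta\in\bigcup_s[D(s)-1,D(s))$, and it never exceeds $\|z\|_1/2$. Integrating gives $\langle D,z\rangle\le T\|z\|_1/2$, and Lemma 1 applies again. ∎

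### B. Lower Bound

**Theorem 2.** For all $\ell\ge1$, $T\ge16\ell$ and $N\ge8$, some instance with $N$ unit-rate discrete DAs of duration $\ell$ has an equilibrium with
$$\Delta_{\rm ODS}\ge\min\{N\ell/6,\ T^3/2048\}.$$

*Proof.* Take an integer $h$ with $2\le h\le h_0:=\lceil T/8\rceil$. Put $q=\lceil h/\ell\rceil$ and $R=q\ell+h$. Since $2R+\ell\le4h+3\ell\le T$, we may renumber the timeslots so that they include $-R,\dots,R+\ell-1$.

Let $\psi(t)=-|t-(\ell-1)/2|$. Its prices satisfy $\pi_{-j}=\pi_j$ and
$$\pi_j-\pi_{j+1}=\psi(j)-\psi(j+\ell)=\min\{2j+1,\ell\},\qquad j\ge0 .$$
Hence the moves $j\to-j-1$ and $-j-1\to j+1$ are stable for $0\le j<R$. Their vectors add up to $f_j-f_{j+1}$. Therefore
$$z=\sum_{i=1}^q(f_{i\ell}-f_{i\ell+h})$$
is a sum of $K(h)=2qh$ vectors of stable moves, and $\gamma=qh\ell=K(h)\ell/2$.

The vector $z$ is the indicator of an interval of length $q\ell\ge h$ minus its shift by $h$. So $\|z\|^2=2h\le\gamma$ and $\gamma^2/\|z\|^2\ge h^3/2$.

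If $N\ge K(h_0)$, Lemma 2 with $h=h_0$ gives a gap of at least $\min\{N\ell/4,\ T^3/2048\}$. Otherwise take the largest $h$ with $K(h)\le N$, which exists because $K(2)\le8$. Then $N<K(h+1)\le3K(h)$, and the gap is at least $\gamma\ge N\ell/6$. ∎

## V. Equilibria with Mixed Durations

### A. Upper Bound

**Theorem 3.** If all durations are at most $\ell$, every equilibrium satisfies
$$\|D-D^*\|^2\le\Delta\le\ell^2T^34^{T-2}.$$

*Proof.* Assume $z=D-D^*\ne0$. By Lemma 1 and Carathéodory's theorem, $z=\sum_{i=1}^j\alpha_ig_i$ with $\alpha_i\ge0$ and linearly independent $g_i$. Each $g_i$ is a difference of two interval indicators, and $\langle D,g_i\rangle\le\ell$. All $g_i$ have zero sum, so $j\le T-1$.

A matrix whose columns are interval indicators is totally unimodular [15]. By multilinearity, every minor of order $j-1$ of $(g_1,\dots,g_j)$ has absolute value at most $2^{j-1}$. Some minor of order $j$ is a nonzero integer. Cramer's rule then gives $\alpha_i\le2^{T-2}\|z\|_1$. Thus $\langle D,z\rangle\le\ell T2^{T-2}\|z\|_1$, and Lemma 1 completes the proof. ∎

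**Remark 1.** For fixed $T$, every equilibrium therefore has $V(d)-V(d^*)=O(1/N^2)$ and $\|d-d^*\|=O(1/N)$. Bound (3) gives only $O(1/N)$ and $O(1/\sqrt N)$.

### B. The Doubling Construction

Fix durations $m<\ell$ and an integer $J\ge0$ with $(2J+2)\ell\le T$. Number the timeslots from $-\ell$ onward. Put $t_j=2j\ell$ and $h_j=2^j\ell$, and define
$$\psi(t_j)=h_j\quad(0\le j\le J),\qquad\psi(t_j+\ell)=\psi(t_j+\ell+m)=h_j\quad(0\le j<J), \tag{7}$$
with $\psi=0$ elsewhere. Let $z_j=e_{t_j}-e_{t_j+m}$, so that $\langle\psi,z_j\rangle=2^j\ell$.

**Lemma 4.** For $0\le j\le J$, $z_j$ is the sum of the vectors of $13\cdot2^j-9$ moves of durations $m$ and $\ell$ that are stable for $\psi$. Each move of duration $m$ begins at a cheapest start in its range.

*Proof.* We repeatedly use $f^l_{a+1}-f^l_a=e_{a+l}-e_a$.

For $j=0$, take the four moves
$$(\ell;0\to-\ell),\quad(\ell;1-\ell\to0),\quad(m;-\ell\to1-\ell),\quad(\ell;m-\ell\to m-\ell+1).$$
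For duration $\ell$, the starts $1-\ell,\dots,0$ have price $\ell$, and start $-\ell$ has price 0. For duration $m$, both starts involved have price 0. So all four moves are stable. Their vectors add up to
$$(e_0-e_{-\ell})+(e_{-\ell}-e_{m-\ell})+(e_{m-\ell}-e_m)=z_0 .$$

For the step from $j$ to $j+1$, measure time from $t_j$. Write $h=h_j$ and $v_a=\sum_{i=1}^{m-1}e_{a+i}$. Table II lists nine moves, with prices computed from (7).

**TABLE II. One doubling step.**

| | Move | Copies | Vector | Prices along the move |
|---|---|---|---|---|
| (a) | $(\ell;\ \ell+m+1\to\ell)$ | 1 | $e_{2\ell}+v_{2\ell}+e_{2\ell+m}-e_\ell-v_\ell-e_{\ell+m}$ | $2h,3h,\dots,3h,2h$ |
| (b) | $(m;\ \ell+1\to\ell)$ | 1 | $e_{\ell+m}-e_\ell$ | $h,h$ |
| (c) | $(\ell;\ 1\to0)$ | 2 | $e_\ell-e_0$ | $h,h$ |
| (d) | $(m;\ 1\to2\ell+1)$ | 2 | $v_0+e_m-v_{2\ell}-e_{2\ell+m}$ | $0$ at both ends, $\ge0$ between |
| (e) | $(\ell;\ \ell+m\to\ell+1)$ | 1 | $v_{2\ell}-v_\ell$ | all $3h$ |
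| (f) | $(\ell;\ m\to1)$ | 2 | $v_\ell-v_0$ | all $h$ |

Each of these moves begins at a cheapest start in its range, so it is stable. Their vectors add up to
$$e_{2\ell}-e_{2\ell+m}-2(e_0-e_m)=z_{j+1}-2z_j .$$
The number of moves therefore satisfies $K_0=4$ and $K_{j+1}=2K_j+9$. ∎

### C. Lower Bound

**Theorem 4.** For all $1\le m<\ell$, $T\ge2\ell$ and $N\ge13$, some instance with $N$ unit-rate DAs of durations $m$ and $\ell$ has an equilibrium with
$$\Delta_{\rm ODS}\ge\min\{N\ell/26,\ \ell^22^{T/\ell-6}\}.$$
If $m=1$, the DAs of duration 1 can be taken all discrete or all continuous.

*Proof.* We apply Lemma 2 to $z_J$, for which $K<13\cdot2^J$ and $\gamma=2^J\ell\ge2=\|z_J\|^2$. Let $J_0=\lfloor T/(2\ell)\rfloor-1$.

If $N\ge13\cdot2^{J_0}$, take $J=J_0$. The gap is at least $\min\{N\ell/26,\ \ell^24^{J_0-1}\}$, and $4^{J_0-1}\ge2^{T/\ell-6}$. Otherwise take the largest $J$ with $13\cdot2^J\le N$. The gap is then at least $\gamma>N\ell/26$.

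The statement on continuous DAs follows from the last statements of Lemmas 2 and 4. ∎

Combining (3) with Theorems 1–4 gives the dichotomy.

**Corollary 1.** Fix a finite set of allowed types of DAs, each either continuous or discrete with a given duration. Assume at least one type is discrete, and let $\ell$ be the longest duration. Let $\Gamma(N,T)$ be the supremum of $\Delta$ over all instances and equilibria, where $N\ge13$ and $T\ge16\ell$.

1. If all types have the same duration, then $\Gamma(N,T)=\Theta(\min\{N\ell,T^3\})$ with absolute constants.
2. Otherwise $\sup_N\Gamma(N,T)=2^{\Theta(T)}$, and $\Gamma(N,T)=\Theta(N\ell)$ for all $N\le\ell2^{T/\ell}$.

The exponential loss persists when a perfectly flat schedule exists. It also persists when large groups of DAs may cooperate.

**Corollary 2.** Let $\ell\ge2$ and $T\ge(2J+2)\ell$.

1. Some instance with continuous DAs and discrete DAs of duration $\ell$ has a feasible schedule of variance zero, and also an equilibrium with $\max D-\min D=2^J\ell$.
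2. Let $m<\ell$, and let $J\ge2$ be even. Some instance with discrete DAs of durations $m$ and $\ell$ has an equilibrium with $\Delta_{\rm ODS}\ge2^{J-1}$ that cannot be improved by rescheduling any $2^{J/2}$ or fewer DAs.

*Proof.* 1) Take $m=1$. Let $s$ be a timeslot with $\psi(s)>0$. By Lemma 4 and moves (b) and (c), there is a timeslot $s'$ with $\psi(s')=0$ such that $e_s-e_{s'}$ is a sum of vectors of stable moves. Create one DA for each of these moves as in Lemma 2, using continuous DAs for duration 1. Add a continuous DA with profile $e_{s'}$ that may use the whole horizon.

Take $\psi(s)$ copies of this group for each $s$, and choose $b$ so that $D=C\mathbf 1+\psi$. This is an equilibrium. Executing the moves and spreading the added DAs uniformly subtracts $\sum_s\psi(s)(e_s-\mathbf 1/T)$ from $D$, which makes it constant.

2) Put $\sigma=2^{J/2}$ and replace $\psi$ by $\psi/(\sigma\ell)$. The moves remain stable, and $\gamma=\sigma\ge2$. For large $N$, Lemma 2 gives a gap of at least $\sigma^2/2$.

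No DA can now lower its price by more than $1/\sigma$. So if at most $\sigma$ DAs together subtract $y\ne0$ from $D$, then $\langle D,y\rangle\le1$. As $y$ is integral with zero sum, $\|y\|^2\ge2$. The decrease $2\langle D,y\rangle-\|y\|^2$ is therefore not positive. ∎

## VI. Performance from an Arbitrary Initial Schedule

A bad equilibrium matters less if the algorithm avoids it. We now construct two base profiles that require very different schedules, but under which the runs of Off-DS have similar distributions. All DAs in this section are discrete, and $p^k$ denotes the schedule after $k$ iterations.

### A. Descent Estimates

Inequality (8) below is the supermartingale estimate of [1]. We include its short proof.

**Lemma 5.** If all durations are at most $\ell$, then
$$E[\Delta(p^{k+1})\mid p^k]\le\Delta(p^k)-(N-1)\sum_n\|y_n\|^2. \tag{8}$$
Moreover, $E[\Delta(p^N)]\le10N\ell$ from any initial schedule.

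*Proof.* All profiles in $\mathcal F_n$ have the same norm, so the new profile of DA $n$ has variance $-2\langle p_n,y_n\rangle-\|y_n\|^2$. By independence and $\|\sum_ny_n\|^2\le N\sum_n\|y_n\|^2$, the expected change of $\Delta$ is at most $\sum_n\phi_n(y_n)$. The first-order condition for (1), tested at $y=0$, gives $\phi_n(y_n)\le-(N-1)\|y_n\|^2$. This proves (8).

Next compare $y_n$ with $\alpha(p_n^*-p_n)$ for $\alpha\in[0,1]$. We have $2\langle D,D^*-D\rangle\le-\Delta$, $\langle p_n,p_n-p_n^*\rangle\le\ell$ and $\|p_n^*-p_n\|^2\le2\ell$. Hence
$$\sum_n\phi_n(y_n)\le-\alpha\Delta(p^k)+2\alpha N\ell+2\alpha^2N^2\ell .$$
So $\delta_k=E[\Delta(p^k)]-2N\ell$ satisfies $\delta_{k+1}\le(1-\alpha)\delta_k+2\alpha^2N^2\ell$. With $\alpha=2/(k+2)$, induction gives $\delta_k\le8N^2\ell/(k+2)$ for $k\ge1$. Take $k=N$. ∎

There are finitely many schedules, so (8) implies that the algorithm almost surely reaches an equilibrium $p^\infty$.

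### B. Lower Bound on the Final Gap

**Theorem 5.** Let $J\ge1$, $T=7J+2$ and $N=22\cdot2^J-20$. There are $N$ unit-rate DAs of durations 1 and 3, and two base profiles $b^+$ and $b^-$, with the following property. For every distribution of the initial schedule, Off-DS satisfies
$$E[\Delta_{\rm ODS}(p^\infty)]\ge\frac{\sqrt N}{5500}-1$$
under at least one of the two base profiles. The right side is $\Omega(2^{T/14})$.

*Proof.* *Step 1: the DAs.* Number the timeslots $-1,\dots,7J$, and now let $z_j=e_{7j}-e_{7j-1}$. With time measured from $7j$, direct expansion gives
$$z_{j+1}-2z_j=(f^3_4-f^3_0)+(e_7-e_4)+(e_1-e_0)+2(e_{-1}-e_2)+3(e_2-e_5)+2(e_5-e_6). \tag{9}$$
Counting multiplicities, the right side has ten terms. Each is the difference of the profiles at the first and last starts of a DA.

- For $f_4^3-f_0^3$, use duration 3 and starts $0,\dots,4$. Call this DA a *gear*. Its three inner starts cover timeslot 3, and its two end starts do not.
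- For $e_s-e_t$, use duration $|s-t|\in\{1,3\}$ and the two starts $\min\{s,t\}$ and $\min\{s,t\}+1$.

Realize $z_0$ in the same way by a DA of duration 1, called a *seed*.

By (9), $z_J$ is a sum of $11\cdot2^J-10$ such vectors. Create a pair of DAs for each of them. In the reference schedule $p^\circ$, the two DAs of a pair sit at opposite end starts.

Put $\eta(p)=\sum_n(p_n-p_n^\circ)$, an integer vector with zero sum. Call $p$ *clean* if no gear is at an inner start. By moving one DA of each pair, we obtain clean schedules with $\eta=z_J$ and with $\eta=-z_J$.

*Step 2: the base profiles.* For $0\le j<J$, let $\psi(7j)=\psi(7j+1)=2^j$ and $\psi(7j+4)=2^{j+1}$. Let $\psi(7J)=2^J$, and let $\psi=0$ elsewhere. Then $\psi$ is orthogonal to every term on the right of (9), and $\langle\psi,z_j\rangle=2^j$. Set
$$b^\pm=C\mathbf 1+H\sum_{j=0}^{J-1}e_{7j+3}+\tfrac12e_0\pm\varepsilon\psi-\sum_np_n^\circ,\qquad\varepsilon=\frac1{250\sqrt N},$$
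with $C$ large enough that $b^\pm\ge0$ for all $H\ge0$. Superscripts $\pm$ indicate the base profile.

Suppose a gear shifts weight from an inner start to an end start. The directional derivative of (1) is $-2H$ plus a quantity bounded independently of $H$ and of the schedule. Fix $H$ so large that this derivative is always negative. Then gears never put weight on inner starts, and $p^k$ is clean for all $k\ge1$.

*Step 3: no clean schedule is good for both profiles.* For clean $p$, $\eta$ vanishes at the timeslots $7j+3$. Hence
$$\|D^\pm\|^2=\|\eta+\tfrac12e_0\|^2\pm2\varepsilon\langle\psi,\eta\rangle+c^\pm,$$
where $c^\pm$ do not depend on $p$. The schedules with $\eta=\mp z_J$ achieve $\frac94-2\varepsilon2^J+c^\pm$. Since $\eta$ is integral, $\|\eta+\frac12e_0\|^2\ge\frac14$. Every clean $p$ therefore satisfies
$$\Delta^+_{\rm ODS}(p)+\Delta^-_{\rm ODS}(p)\ge4(\varepsilon2^J-1). \tag{10}$$

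*Step 4: only the seeds distinguish the profiles.* Fix any current schedule. Every DA minimizes (1) on the segment between its two end profiles. Its update thus depends on $D$ only through the inner product of $D$ with their difference. For a DA that is not a seed, this difference is orthogonal to $\psi$. Its update then has the same distribution under $b^+$ and $b^-$.

For a seed, let $g\in\{z_0,-z_0\}$ be its current profile minus its other profile. By (1), it switches with probability
$$u^\pm=\frac{\langle D^\pm,g\rangle-1}{2(N-1)},\quad\text{clipped to }[0,1].$$
Here $\langle D^\pm,z_0\rangle=\langle\eta,z_0\rangle+\frac12\pm\varepsilon$. The integer $\langle\eta,z_0\rangle$ has absolute value at most $N$. Indeed, a pair of seeds contributes at most 2 in absolute value, and every profile of any other DA has inner product 0 or 1 with $z_0$.

As $\varepsilon<1/4$, either $u^+=u^-=0$, or
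$$\frac1{8(N-1)}\le u^\pm\le\frac34,\qquad|u^+-u^-|=\frac{\varepsilon}{N-1}.$$
In the second case, call the seed *active*. The Kullback–Leibler divergence between its two update distributions is then at most
$$\frac{(u^+-u^-)^2}{u^-(1-u^-)}\le\frac{32\varepsilon^2}{N-1}. \tag{11}$$

*Step 5: comparing the two runs.* Consider the run under $b^+$. The first $N$ iterations contain at most $N(N-1)$ updates by active seeds. Each later one contributes
$$(N-1)\cdot2(u^+)^2\ge\frac1{32(N-1)}$$
to the expected decrease in (8). By Lemma 5 with $\ell=3$, the expected number of later ones is at most $32(N-1)\cdot30N$. The expected total is thus at most $961N(N-1)$.

By (11) and the chain rule, the divergence between the distributions of the two entire runs is at most $32\cdot961\,\varepsilon^2N<1/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [16], shows that the two distributions of $p^\infty$ are at total variation distance at most $1/2$. They therefore share mass at least $1/2$, all of it on clean schedules.

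Since gaps are nonnegative, (10) shows that the two expected gaps sum to at least $2(\varepsilon2^J-1)$. One of them is at least $\varepsilon2^J-1$, and $2^J>N/22$. ∎

**Remark 2.** Theorem 5 covers starting each DA at its arrival time, starting at random, and any other choice of a feasible schedule that does not use $b$. It concerns the limit of the algorithm, so further iterations do not help.

## VII. Numerical Examples

The following values are computed from the formulas above; they are not simulations.

Take continuous DAs together with discrete DAs of duration 2, and let $J=3$ and $T=16$. Up to a constant, the equilibrium traffic (7) is
$$0,\ 0,\quad2,\ 0,\ 2,\ 2,\quad4,\ 0,\ 4,\ 4,\quad8,\ 0,\ 8,\ 8,\quad16,\ 0 .$$
Lemma 4 uses 95 DAs to shift one unit from the peak to the next timeslot, leaving the rest of the aggregate unchanged. Eight copies level these two timeslots and lower $\|D\|^2$ by 128. Off-DS makes none of these moves.

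Now take $T=96$, the horizon used in [1]. With only continuous DAs, every equilibrium has gap 0. With only discrete DAs of duration 2, every equilibrium has gap below $2^{24}$, however large $N$ is. With both kinds, the worst gap is at least $\min\{N/13,\,2^{44}\}$. For this mix, the bound $2N\ell$ of [1] is thus tight up to a constant factor at every practical population size.

## VIII. Conclusion

We have shown that the worst equilibrium gap of Off-DS eventually stops growing with the number of applications. It levels off at $\Theta(T^3)$ when all DAs share a duration, and at $2^{\Theta(T)}$ for every fixed mix of durations. For durations 1 and 3, an exponential loss is also reached from any initialization that ignores the base traffic.

Two quantitative questions remain open. Our bounds place the base of the exponential between $2^{1/\ell}$ and 4, and we have not determined it. We also do not know whether Theorem 5 extends to every pair of durations, or whether its order $\sqrt N$ can be raised to $N$.
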